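# Limit Laws and Exact Bandwidth Conditions for Kernel Estimators of Tsallis Entropy from Length-biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimators of the Tsallis entropy of order $\alpha$ that Zamini, Ajami and Parvizi (2024) introduced for length-biased data. The kernel is non-negative, compactly supported and of bounded variation, and the bandwidth satisfies $h_n\to0$ and $nh_n\to\infty$. For $\alpha>1$, finite entropy and monotone $h_n$ and $nh_n$, we find a necessary and sufficient condition for strong consistency of the plug-in estimator. When $E(1/X)$ and the efficient variance are also finite, we expand this estimator into an efficient linear term and a term produced by the smallest observations. The expansion gives a necessary and sufficient condition for $\sqrt n$-normality with the efficient variance about a deterministic centre. It also gives stable limits for small bandwidths under a suitable power law at the origin. These results do not require a smooth, bounded or compactly supported density. Under mild further conditions, we determine exactly when the centre can be the true entropy. For $1/2<\alpha<1$, we prove $\sqrt n$-normality about a deterministic centre under an inverse moment condition whose exponent cannot be lowered. The results correct the $\sqrt{nh_n}$ normalization stated in the earlier paper.

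**Keywords.** Asymptotic normality, Bandwidth, Efficiency, Length-biased data, Stable law, Strong consistency, Tsallis entropy.

**MSC:** 62G20, 62G05, 60F05, 94A17.

## 1 Introduction

The entropy of Tsallis (1988) of a lifetime $X$ with density $f$ is

$$\tau_\alpha(X)=\frac{1-\theta}{\alpha-1},\qquad \theta=\int_0^\infty f^\alpha(x)\,dx,\qquad \alpha\ne1. \tag{1.1}$$

Under length-biased sampling, short lifetimes are rarely seen and receive large weights. This paper determines when those weights change the behaviour of kernel estimators of (1.1).

For direct samples, Bickel and Ritov (1988) and Giné and Nickl (2008) estimated $\int f^2$ efficiently. For the same functional and bounded densities in a Besov space, Cattaneo and Jansson (2022) showed that centred kernel estimators are asymptotically linear whenever $h_n\to0$ and $nh_n\to\infty$. They also showed how a bias of order $1/(nh_n)$ leads to the requirement $nh_n^2\to\infty$. Mason et al. (2010) obtained strong consistency and central limit theorems for more general plug-in functionals from McDiarmid's inequality. For nearest-neighbour and spacing estimators, see Leonenko et al. (2008), Berrett and Samworth (2023) and Chakraborty et al. (2026).

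For length-biased samples, Rajesh et al. (2022) considered extropy, which corresponds to $\alpha=2$, and Iranmanesh et al. (2022) considered past entropy. The closest work is Zamini et al. (2024). Their Theorem 4.1 gives strong consistency of a leave-one-out estimator for integer $\alpha>1$, assuming bounded support, $f(x)=O(x)$ at the origin and further moment and bandwidth conditions. Their Theorem 4.5 states that the plug-in estimator is asymptotically normal at the rate $\sqrt{nh_n}$ for twice differentiable densities.

For $\alpha>1$, we obtain necessary and sufficient conditions for the plug-in estimator. Theorem 4.1 characterizes strong consistency for every density with finite entropy, when $h_n$ and $nh_n$ are monotone. The same condition suffices for the leave-one-out estimator. Our main result, Theorem 4.3, characterizes $\sqrt n$-normality with the efficient variance when this variance and $E(1/X)$ are finite. It shows that the $\sqrt{nh_n}$ statement is incorrect (Remark 2). It rests on a two-term expansion, which also yields stable limits. Stable limits are known for linear inverse-probability-weighted estimators whose weights have infinite variance (Ma and Wang, 2020). Here the weights have finite variance, and the transition is caused by the bandwidth.

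Section 2 describes the model and Section 3 recalls the estimators. Section 4 contains the main results, Section 5 an example and Section 6 the conclusion. The proofs are in the Appendix.

## 2 Length-biased Sampling and Tsallis Entropy

Let $X>0$ have distribution function $F=1-\bar F$, density $f$ and mean $\mu<\infty$. We set $f=0$ on $(-\infty,0]$. The observations $Y_1,Y_2,\dots$ are independent copies of a variable $Y$ with density $g(y)=yf(y)/\mu$ and distribution function $G$. Put $W=\mu/Y$ and $W_i=\mu/Y_i$. Then

$$E[W\phi(Y)]=\int\phi f,\qquad EW=1,\qquad EW^2=\mu E(1/X).$$

The residual Tsallis entropy at an age $t$ with $\bar F(t)>0$ is

$$\tau_\alpha(X;t)=\frac{1-\theta_t/\bar F(t)^\alpha}{\alpha-1},\qquad \theta_t=\int_t^\infty f^\alpha.$$

On $\{f>0\}$ define

$$\psi(y)=\frac{\alpha\mu}{y}\big(f(y)^{\alpha-1}-\theta\big),\qquad \sigma^2=E\psi(Y)^2=\alpha^2\mu\int\big(f^{\alpha-1}-\theta\big)^2\frac{f(x)}{x}\,dx.$$

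Consider a submodel $g(1+\varepsilon s)$, with $s$ bounded and $Es(Y)=0$. The derivative of $\theta$ at $\varepsilon=0$ is $\alpha\int f^\alpha s-\alpha\theta\int fs=E[\psi(Y)s(Y)]$. Hence, when $\sigma^2<\infty$, $\psi$ is the efficient influence function for $\theta$ in the nonparametric model (van der Vaart, 1998, Chapter 25). The efficient variance for $\tau_\alpha(X)$ is $\sigma^2/(\alpha-1)^2$. It is positive unless $f$ is uniform on a set.

## 3 The Estimators

Write $h=h_n$, $K_h(x)=h^{-1}K(x/h)$ and $\mu_n^{-1}=n^{-1}\sum_iY_i^{-1}$. The estimators of Cox (1969) and Jones (1991) are

$$\bar F_n(t)=\frac{\mu_n}{n}\sum_{i=1}^n\frac{1(Y_i\ge t)}{Y_i},\qquad f_n(x)=\frac{\mu_n}{n}\sum_{i=1}^n\frac{K_h(x-Y_i)}{Y_i}.$$

Let $\tilde f(Y_i)$ be Jones' estimator at $Y_i$, computed without $Y_i$ and with bandwidth $h_{n-1}$. The estimators of Zamini et al. (2024) are

$$\hat\tau_{\alpha_1}(X;t)=\frac1{\alpha-1}\Big(1-\frac{\mu_n}{n\bar F_n(t)^\alpha}\sum_{i=1}^n\frac{1(Y_i\ge t)}{Y_i}\tilde f(Y_i)^{\alpha-1}\Big),$$

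$$\hat\tau_{\alpha_2}(X;t)=\frac{1-T_n(t)}{\alpha-1},\qquad T_n(t)=\frac{\int_t^\infty f_n^\alpha}{\bar F_n(t)^\alpha}.$$

The case $t=0$ gives $\hat\tau_{\alpha_1}(X)$, $\hat\tau_{\alpha_2}(X)$ and $T_n=T_n(0)$. Since $\hat\tau_{\alpha_2}(X)-\tau_\alpha(X)=(T_n-\theta)/(1-\alpha)$, we state the limit laws for $T_n$. We estimate $\sigma^2$ by

$$\hat\sigma_n^2=\frac{\alpha^2}{n}\sum_{i=1}^n\frac{\mu_n^2}{Y_i^2}\int_{\{f_n>0\}}K_h(x-Y_i)\big(f_n(x)^{\alpha-1}-T_n\big)^2dx.$$

## 4 Main Results

Throughout, $\alpha>1/2$ and $\alpha\neq1$.

**Assumptions.**

**A1.** $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.

**A2.** $h_n\to0$ and $nh_n\to\infty$.

**A3.** $h_n$ is non-increasing and $nh_n$ is non-decreasing.

**A4.** If $\alpha>1$, then $\theta<\infty$ and $\int_0^\infty(f+f^{2\alpha-1})x^{-1}dx<\infty$. If $\alpha<1$, then $EX^{-1/(2\alpha-1)}<\infty$.

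For $\alpha>1$, A4 says exactly that $\theta$, $E(1/X)$ and $\sigma^2$ are finite. Put

$$\kappa=\int K^\alpha,\qquad a_n=nh_n^{1-1/\alpha},\qquad b_n=n^{-1/(2\alpha)}a_n.$$

The $\alpha$-th power of a single kernel term $n^{-1}W_iK_h(\cdot-Y_i)$ has integral $\kappa(W_i/a_n)^\alpha=\kappa n^{-1/2}(W_i/b_n)^\alpha$. This explains the two scales.

### 4.1 Asymptotic Results for the Estimators of $\tau_\alpha(X)$

**Theorem 4.1.** *Let A1 and A2 hold.*

*(i) Let $\alpha>1$ and $\theta<\infty$, and assume A3. Then $\hat\tau_{\alpha_2}(X)\to\tau_\alpha(X)$ a.s. if and only if*

$$\sum_nG(1/a_n)<\infty. \tag{4.1}$$

*Under (4.1), also $\hat\tau_{\alpha_1}(X)\to\tau_\alpha(X)$ a.s.*

*(ii) Let $\alpha>1$ and assume A3. Then (4.1) holds for every $f$ with $\theta<\infty$ if and only if $\sum_nn^{-2}h_n^{1/\alpha-2}<\infty$.*

*(iii) If $1/2<\alpha<1$, then $\hat\tau_{\alpha_2}(X)\to\tau_\alpha(X)$ a.s. for every $f$ with finite mean.*

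**Theorem 4.2.** *Let $\alpha>1$, and let A1, A2 and A4 hold. Let $r_n\ge1$ satisfy*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ nE\min\Big\{\frac{(W/b_n)^{2\alpha}}{M^2r_n^2},1\Big\}=0. \tag{4.2}$$

*Then there are constants $c_n$ such that*

$$\sqrt n(T_n-c_n)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Y_i)+\kappa\sum_{i=1}^n\Big(\frac{W_i}{b_n}\Big)^\alpha+o_P(r_n).$$

**Theorem 4.3.** *Let A1, A2 and A4 hold, and consider the following statements.*

*(a) $\sqrt n(T_n-c_n)\Rightarrow N(0,\sigma^2)$ for some constants $c_n$.*

*(b) $\sqrt n(T_n-c_n)=n^{-1/2}\sum_i\psi(Y_i)+o_P(1)$ for some constants $c_n\to\theta$.*

*(c) $\Lambda_n:=nE\min\{(W/b_n)^{2\alpha},1\}\to0$.*

*If $\alpha>1$, the three statements are equivalent. If $1/2<\alpha<1$, then (a) and (b) always hold. In both cases (b) implies $\hat\sigma_n^2\to\sigma^2$ in probability.*

*For $1/2<\alpha<1$, the exponent in A4 cannot be lowered. For every $0<r<1/(2\alpha-1)$, there are a density with $EX^{-r}<\infty$ and $\sigma^2<\infty$, and bandwidths satisfying A2, such that $\sqrt n(T_n-c_n)$ is not tight for any constants $c_n$.*

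To centre at the true value, put $\varphi=f^{\alpha/2}$ and $w(\delta)=\sup_{|z|\le\delta}\|\varphi(\cdot+z)-\varphi\|_{L^2(\mathbb R)}$. We write $H^1(\mathbb R)$ for the space of absolutely continuous functions in $L^2$ with derivative in $L^2$.

**Theorem 4.4.** *Let A1, A2 and A4 hold.*

*(i) Let $\alpha>1$ and $w(\delta)^2=o(\delta)$ as $\delta\to0$. If $\alpha<2$, assume also that $EX^{-1-\eta}<\infty$ for some $\eta>0$. Then*

$$\sqrt n\big(\hat\tau_{\alpha_2}(X)-\tau_\alpha(X)\big)\Rightarrow N\big(0,\sigma^2/(\alpha-1)^2\big) \tag{4.3}$$

*if and only if $nh_n^2\to\infty$ and $\sqrt n\,w(h_n)^2\to0$. If $\varphi\in H^1(\mathbb R)$, these conditions are $nh_n^2\to\infty$ and $nh_n^4\to0$.*

*(ii) Let $2/3<\alpha<1$, let $f$ have bounded support and let $\varphi\in H^1(\mathbb R)$. Then (4.3) holds if $n^{2\alpha-1}h_n^{2\alpha}\to\infty$ and $nh_n^4\to0$.*

**Theorem 4.5.** *Let $\alpha>1$, and let A1, A2 and A4 hold. Suppose $G(y)\sim cy^\rho$ as $y\to0$, with $c>0$ and $2<\rho<2\alpha$. Put $s_n=\mu(cn)^{1/\rho}$ and $d_n=\kappa(s_n/b_n)^\alpha$. Let $S$ be stable with Lévy measure $(\rho/\alpha)x^{-1-\rho/\alpha}dx$ on $(0,\infty)$, and let $N$ be an independent standard normal variable. Then, for suitable constants $c_n$,*

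$$\sqrt n(T_n-c_n)\Rightarrow\sigma N+dS\quad\text{if }d_n\to d<\infty,\qquad \frac{\sqrt n}{d_n}(T_n-c_n)\Rightarrow S\quad\text{if }d_n\to\infty.$$

**Remark 1.** Let $\alpha>1$. If $EW^{2\alpha}<\infty$, then $\Lambda_n\le(nh)^{2-2\alpha}EW^{2\alpha}\to0$. If $EW^r<\infty$ for some $2\le r<2\alpha$ and $\liminf n^{-1/r}b_n>0$, dominated convergence gives

$$\Lambda_n\le nb_n^{-r}E\big[W^r\min\{(W/b_n)^{2\alpha-r},1\}\big]\to0.$$

Since $b_n/\sqrt n=(nh^2)^{(\alpha-1)/(2\alpha)}$, condition (c) holds under A4 whenever $\liminf nh_n^2>0$.

**Remark 2.** Let $\alpha>1$ and $K\ge0$. Zamini et al. (2024) assume $\int u^{-2}G^{1/r}(u)\,du<\infty$ for some $r>2$, which implies $EW^r<\infty$. The bandwidths in their Theorem 4.1 eventually satisfy $a_n\ge nh\ge n^{1/r}$, so (4.1) holds. Thus, under A3, our Theorem 4.1 contains theirs.

In their Theorem 4.5, $f$ is bounded and eventually $nh\ge n^{2/r}$. Hence A4 holds and $b_n=n^{1/(2\alpha)}(nh)^{1-1/\alpha}\ge n^{1/r}$. Remark 1 and Theorem 4.3 give $\sqrt{nh}\,(T_n-c_n)\to0$ in probability. Therefore $\sqrt{nh}\,(T_n-\theta)$ cannot have the non-degenerate limit asserted there.

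### 4.2 Asymptotic Results for the Estimators of $\tau_\alpha(X;t)$

**Theorem 4.6.** *Let $\bar F(t_0)>0$. Under the conditions of Theorem 4.1(i) and (4.1),*

$$\sup_{0\le t\le t_0}|\hat\tau_{\alpha_j}(X;t)-\tau_\alpha(X;t)|\to0\quad a.s.,\qquad j=1,2.$$

*Under the conditions of Theorem 4.1(iii), this holds for $j=2$.*

**Theorem 4.7.** *Let A1, A2 and A4 hold, and let $t>0$ and $\bar F(t)>0$. For some constants $c_n(t)$,*

$$\sqrt n\big(T_n(t)-c_n(t)\big)\Rightarrow N\Big(0,\ \frac{\alpha^2\mu}{\bar F(t)^{2\alpha}}\int_t^\infty\Big(f^{\alpha-1}-\frac{\theta_t}{\bar F(t)}\Big)^2\frac{f(x)}{x}\,dx\Big).$$

*One may take $c_n(t)=\theta_t/\bar F(t)^\alpha$ if the assumptions of Theorem 4.4(i) hold, $\varphi\in H^1(\mathbb R)$, $f$ is Lipschitz near $t$, $nh_n^2\to\infty$ and $nh_n^4\to0$.*

## 5 An Example

Take the gamma density $f(x)=xe^{-x}$ and the orders $\alpha=3,4$, which appear in the simulations of Zamini et al. (2024). Let $h_n=n^{-\gamma}$ with $0<\gamma<1$. Here $G(y)\sim y^3/6$, $\Lambda_n\asymp nb_n^{-3}$ and $\varphi\in H^1(\mathbb R)$. The theorems give the ranges in Table 1.

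Table 1: Behaviour of $\hat\tau_{\alpha_2}(X)$ for the gamma(2,1) density.

| Property | $\alpha=3$ | $\alpha=4$ |
|---|---|---|
| Strong consistency | $\gamma<1$ | $\gamma<8/9$ |
| Normal limit after centring | $\gamma<3/4$ | $\gamma<13/18$ |
| Normal plus stable limit | $\gamma=3/4$ | $\gamma=13/18$ |
| Stable limit of index $3/\alpha$ | $\gamma>3/4$ | $\gamma>13/18$ |
| Limit (4.3) about $\tau_\alpha(X)$ | $1/4<\gamma<1/2$ | $1/4<\gamma<1/2$ |

The rule-of-thumb order $n^{-1/5}$ gives consistency, but (4.3) fails for it.

## 6 Conclusion

For $\alpha>1$ and under the assumptions of Section 4, the smallest observations decide whether the plug-in estimator is strongly consistent and whether it fluctuates with the efficient normal law. When (4.3) holds and $\sigma>0$, the estimator $\hat\sigma_n$ gives asymptotically valid confidence intervals.

Some cases are not covered. The limit laws assume $E(1/X)<\infty$, which excludes the exponential density, and they concern only the plug-in estimator. For $\alpha<1$, we have only sufficient conditions for centring at the true entropy, and only when $\alpha>2/3$.

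## Appendix

We write $f_h=K_h*f$, $\nu_n=n^{-1}\sum_iW_i\delta_{Y_i}$ and $\bar W=n^{-1}\sum_iW_i$. Then $f_n=(K_h*\nu_n)/\bar W$ and $\bar W\to1$ a.s. Constants $C$ do not depend on $n$. We use three known inequalities for independent variables.

* **Rosenthal (1970).** For $U_i\ge0$ and $s\ge1$, $E(\sum U_i)^s\le C\{(\sum EU_i)^s+\sum EU_i^s\}$. For centred $U_i$ and $s\ge2$, $E|\sum U_i|^s\le C\{(\sum EU_i^2)^{s/2}+\sum E|U_i|^s\}$.
* **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). $\operatorname{Var}\Phi\le\sum_iE(\Phi-\Phi_i)^2$ whenever $\Phi_i$ does not depend on the $i$-th variable.
* **Einmahl and Li (2008,** Theorem 4 of the arXiv version**).** Let $U_i$ be centred elements of a separable Banach space, let $s>2$, and put $\lambda=\sup_{\|\ell\|\le1}\sum E\ell(U_i)^2$, the supremum being over linear functionals. For $\delta>0$,
$$P\Big(\big\|\sum U_i\big\|\ge2E\big\|\sum U_i\big\|+\delta\Big)\le e^{-\delta^2/(3\lambda)}+C\delta^{-s}\sum E\|U_i\|^s.$$

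**Lemma 1.** *Let $\alpha>1$ and $\theta<\infty$, and assume A2, A3 and (4.1). For every bounded, compactly supported $L\ge0$, we have $L_h*\nu_n\to(\int L)f$ in $L^\alpha(\mathbb R)$ a.s.*

**Proof.** Norms are in $L^\alpha(\mathbb R)$, and $s=3\alpha$. For a Borel set $B$ put

$$U_i=n^{-1}W_i1(Y_i\in B,\ W_i\le a_n)L_h(\cdot-Y_i),\qquad U=\sum_iU_i.$$

Then $\|U_i\|\le\|L\|W_i/a_n$. Since $U_i\ge0$, we have $nE|\ell(U_1)|\le\|EU\|\le C\|f1_B\|$ for $\|\ell\|\le1$. Interpolation between the first and $s$-th moments gives $\lambda\le C(nE\|U_1\|^s)^{1/(s-1)}$. As $e^{-1/x}\le Cx^{s-1}$,

$$P\big(\|U-EU\|\ge2E\|U-EU\|+\delta\big)\le C_\delta\,nE\|U_1\|^s. \tag{A.1}$$

First take $B=B_M=\{y:1/M\le y\le M,\ f(y)\le M\}$. The truncation is inactive for large $n$, and the right side of (A.1) is $O(na_n^{-s})=O(n^{-2})$. The function $U$ is supported in a fixed compact set, has bounded mean, and has summands at most $C/(nh)$. Rosenthal's inequality therefore gives $E\|U-EU\|\to0$. By the Borel–Cantelli lemma,

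$$U\to\Big(\int L\Big)f1_{B_M}\quad\text{in }L^\alpha\text{ a.s.} \tag{A.2}$$

This step uses only A2.

Next take $B=B_M^c$. We have $a_n^\alpha=n(nh_n)^{\alpha-1}$, so A3 gives $a_{jn}\ge j^{1/\alpha}a_n$. Hence (4.1) implies $\sum_nP(W>a_n)<\infty$, and $\pi_j=2^jP(W>a_{2^j})$ is summable. For $N=2^k$ and $r\ge\alpha$,

$$e_k(r):=NE\big[(W/a_N)^r;W\le a_N\big]\le N\Big(\frac{a_1}{a_N}\Big)^r+\sum_{j<k}\pi_j2^{k-j}\Big(\frac{a_{2^{j+1}}}{a_N}\Big)^r.$$

For $r=\alpha$, the coefficient of $\pi_j$ is at most 2 and tends to zero for fixed $j$. For $r=s$, it is at most $2\cdot4^{-(k-j-1)}$. Thus $e_k(\alpha)\to0$ and $\sum_ke_k(s)<\infty$.

At $n=N$, Rosenthal's inequality gives $E\|U\|^\alpha\le C(\|f1_B\|^\alpha+e_k(\alpha))$. By (A.1), $\limsup_k\|U\|\le C\|f1_B\|$ a.s., with $C$ independent of $M$. Since $\sum\pi_k<\infty$, the truncation is a.s. inactive for large $k$.

If $N/2<n\le N$, then $h_N\le h_n\le2h_N$. Hence $n^{-1}L_{h_n}\le CN^{-1}L'_{h_N}$, where $L'$ is the indicator of a fixed interval. Applying the last bound to $L'$ shows that the part of $L_h*\nu_n$ coming from $B_M^c$ has limiting norm at most $C\|f1_{B_M^c}\|$ along all $n$. Combine this with (A.2) and let $M\to\infty$. ∎

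**Proof of Theorems 4.1 and 4.6.**

*Sufficiency in (i).* For the plug-in estimator, use Lemma 1 with $L=K$ and the a.s. uniform convergence of $\bar F_n$ to $\bar F$.

For the leave-one-out estimator, fix $0<\delta<1$ and let $L=\delta^{-1}1_{[-\delta/2,\delta/2]}$. Superadditivity of $x^\alpha$ gives

$$\delta^{1-\alpha}\sum_i(W_i/a_n)^\alpha\le\|L_h*\nu_n\|_\alpha^\alpha\to\theta.$$

Since $\delta$ is arbitrary, $\sum_i(W_i/a_n)^\alpha\to0$ a.s.

Let $K^+(z)$ and $K^-(z)$ be the supremum and infimum of $K$ over $(z-\delta,z+\delta)$, and put $u^\pm=K_h^\pm*\nu_n$. We have $1-1/n\le h_n/h_{n-1}\le1$, and $\max_{i\le n}W_i/n\to0$ a.s. Hence, uniformly in $i$ and $|x-Y_i|\le\delta h/2$,

$$(1+o(1))\big(u^-(x)-CW_i/(nh)\big)_+\le\tilde f(Y_i)\le(1+o(1))u^+(x).$$

Raise this to the power $\alpha-1$ and use $(a-b)_+^{\alpha-1}\ge(1-\varepsilon)a^{\alpha-1}-C_\varepsilon b^{\alpha-1}$. Then integrate against $L_h(x-Y_i)$ and sum. It follows that $n^{-1}\sum_iW_i1(Y_i\ge t)\tilde f(Y_i)^{\alpha-1}$ lies between

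$$(1-\varepsilon+o(1))\int_{t+h}^\infty(u^-)^{\alpha-1}(L_h*\nu_n)-C_\varepsilon\sum_i(W_i/a_n)^\alpha$$

and $(1+o(1))\int_{t-h}^\infty(u^+)^{\alpha-1}(L_h*\nu_n)$. By Lemma 1, the integrals tend to $(\int K^\pm)^{\alpha-1}\theta_t$. By A1, $\int K^\pm\to1$ as $\delta\to0$. The sum therefore tends to $\theta_t$ a.s. It is monotone in $t$ and its limit is continuous, so the convergence is uniform on $[0,t_0]$.

*Necessity in (i).* If $T_n\to\theta$ a.s., the norm of $K_h*\nu_n$ in $L^\alpha(0,\infty)$ tends to that of $f$. The strong law, applied to a countable dense family of continuous compactly supported test functions, gives weak convergence to $f$. By uniform convexity, $K_h*\nu_n\to f$ in norm a.s. Hence

$$\frac\kappa2\Big(\frac{W_n}{a_n}\Big)^\alpha\le\int_{Y_n}^{Y_n+h}(K_h*\nu_n)^\alpha\to0\quad\text{a.s.}$$

The second Borel–Cantelli lemma gives $\sum_nP(W>\mu a_n)<\infty$, which is (4.1).

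*Part (ii).* Let $N(x)=\#\{n:a_n\le1/x\}$ and $\alpha'=\alpha/(\alpha-1)$. The series (4.1) equals $\mu^{-1}\int_0^{1/a_1}xN(x)f(x)\,dx$. By Hölder's inequality and its converse, it is finite for all $f\in L^\alpha$ if and only if the following integral is finite:

$$\int(xN(x))^{\alpha'}dx\asymp\sum_nn^{\alpha'-1}a_n^{-\alpha'-1}=\sum_nn^{-2}h_n^{1/\alpha-2}.$$

*Part (iii).* Apply (A.2) with exponent 2. The remaining part of $K_h*\nu_n$ has $L^1$ norm $\nu_n(B_M^c)\to\int_{B_M^c}f$. Hence $\|f_n-f\|_1\to0$ a.s. Also $\int_0^\infty xf_n\le\mu_n+h$. By Hölder's inequality, $\theta<\infty$ and

$$\int_0^\infty|f_n-f|^\alpha\le M^{1-\alpha}\|f_n-f\|_1^\alpha+(\mu_n+h+\mu)^\alpha\Big(\int_M^\infty x^{-\alpha/(1-\alpha)}dx\Big)^{1-\alpha}.$$

Let $n\to\infty$ and then $M\to\infty$, and use $|a^\alpha-b^\alpha|\le|a-b|^\alpha$. ∎

**Notation for the limit laws.** Assume A1, A2 and A4. Then $EW^2<\infty$, so $nP(W>\delta\sqrt n)\to0$ for every $\delta>0$. Call $t_n$ *admissible* if $t_n\to\infty$ and, for large $n$, $t_n\le\sqrt n$ and $nP(W>t_n)\le1$. Define

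$$V_i=W_i1(W_i\le t_n),\qquad u(x)=\frac1n\sum_iV_iK_h(x-Y_i),\qquad J=\int_0^\infty u^\alpha,\qquad T_n'=J/\bar V^\alpha,$$

where $\bar V=n^{-1}\sum_iV_i$ and $0/0=0$. Then $T_n'=T_n$ on $\{\max_iW_i\le t_n\}$. Put $\zeta_i=\sqrt n(V_i/b_n)^\alpha=V_i^\alpha(nh)^{1-\alpha}$ if $\alpha>1$, and $\zeta_i=0$ if $\alpha<1$. Let $v_n^2=E\zeta_1^2$.

Let $Z$ have density $K$ and be independent of the sample, and set $\xi=Y_1+hZ$. Write $u(\xi)=A+B$, where $B=V_1K(Z)/(nh)$ is the contribution of $Y_1$. Finally put

$$\Pi_n=V_1(A+B)^{\alpha-1},\quad Q_n=V_1\frac{(A+B)^\alpha-A^\alpha}{B},\quad R_n=\zeta_1K(Z)^{\alpha-1},\quad\Pi=W_1f(Y_1)^{\alpha-1},$$

with $\Pi_n=Q_n=0$ when $V_1=0$.

**Lemma 2.** *For admissible $t_n$, with norms in $L^2(P)$,*

$$\|\Pi_n-\Pi-R_n\|+\|Q_n-\alpha\Pi-R_n\|+\|(\Pi+R_n)1(\xi\le0)\|=o(1+v_n).$$

**Proof.** Almost surely, $Y_1$ is a Lebesgue point of $f$ and $f(Y_1)>0$. Given $(Y_1,Z)$, the mean of $A$ tends to $f(Y_1)$ and its variance is $O(1/(nh))$. Also $B\to0$. Hence $\Pi_n\to\Pi$, $Q_n\to\alpha\Pi$ and $R_n\to0$ in probability.

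*The case $\alpha>1$.* Put $q=2\alpha-2$. We first show that

$$W_1^2f_h(\xi)^q\to\Pi^2\quad\text{in }L^1(P). \tag{A.3}$$

The convergence holds a.s., so by Scheffé's lemma it suffices to bound the means. Fix $M>1$. On $\{Y_1\le Mh\}$ we have $f_h(\xi)\le CF((M+2)h)/h\to0$, because $F(y)/y\le\int_0^yf(x)x^{-1}dx$. On the complement, Jensen's inequality gives

$$E\big[W_1^2f_h(\xi)^q;Y_1>Mh\big]\le\frac{M+1}M\,\mu\int_{(M-1)h}^\infty\frac{f_h^{q+1}}x\,dx\le\frac{M+1}{M-1}\,\mu\int\frac{f^{q+1}}x\,dx.$$

The last expression is $\frac{M+1}{M-1}E\Pi^2$. Letting $M\to\infty$ proves (A.3).

Next we bound the summands of $A$. Put $\omega=W_1/(nh)$. Observation $j$ contributes only if $|Y_j-Y_1|\le2h$. If $Y_j\ge h$, then $V_j\le3W_1$. If $Y_j<h$, then $Y_1<3h$ and

$$V_j\le\sqrt n\le nh+1/h\le nh+3W_1/\mu.$$

So every summand is at most $C(1+\omega)$, and Rosenthal's inequality gives

$$E(A^{q+1}\mid Y_1,Z)\le Cf_h(\xi)\big\{f_h(\xi)^q+1+\omega^q\big\}.$$

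Let $E_n$ be any events with $P(E_n)\to0$. With $L=M(1+f_h(\xi))$, we have $A^q1_{E_n}\le L^q1_{E_n}+A^{q+1}/L$. Using (A.3) and $V_1^2\omega^q=\zeta_1^2$, we get $E[V_1^2A^q;E_n]\le M^qo(1)+CM^{-1}(1+v_n^2)$. Since $M$ is arbitrary,

$$E[V_1^2A^q;E_n]=o(1+v_n^2). \tag{A.4}$$

Let $H_n$ be either of the first two differences in the lemma. We have $Q_n=\alpha V_1\int_0^1(A+sB)^{\alpha-1}ds$ and $R_n=V_1B^{\alpha-1}$. The inequality $(a+b)^{\alpha-1}-b^{\alpha-1}\le\varepsilon b^{\alpha-1}+C_\varepsilon a^{\alpha-1}$ therefore gives

$$|H_n|\le\varepsilon R_n+C_\varepsilon V_1A^{\alpha-1}+\alpha\Pi.$$

Choose $\delta_n\to0$ so that $E_n=\{|H_n|>\delta_n\}$ has probability tending to zero. By (A.4), $EH_n^2\le C\varepsilon^2v_n^2+o(1+v_n^2)$, and $\varepsilon$ is arbitrary.

On $\{\xi\le0\}$ we have $1/h\le W_1/\mu$, so $B\le CV_1W_1/n\le C$ and $R_n\le CW_1$. The third norm tends to zero by dominated convergence.

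*The case $\alpha<1$.* Here $R_n=0$ and $0\le Q_n\le\Pi_n$. It suffices to show $\limsup E\Pi_n^2\le E\Pi^2<\infty$.

Put $p=2\alpha-1$, $u_i(x)=n^{-1}V_iK_h(x-Y_i)$ and $k(y)=(\mu/y)^{1/p}f(y)$. By A4, $k\in L^1$. Exchangeability, Hölder's inequality and Jensen's inequality give

$$E\Pi_n^2=E\int_{\{u>0\}}u^{p-1}\sum_iV_iu_i\le E\int\Big(\sum_iV_i^{1/p}u_i\Big)^p\le\int(K_h*k)^p.$$

On bounded intervals, $(K_h*k)^p\to k^p$ in $L^1$. For $M\ge2h$,

$$\int_M^\infty(K_h*k)^p\le2\mu\int_M^\infty\frac{f_h^p}x\,dx\le2\mu\Big(\int_M^\infty x^{-1/(1-p)}dx\Big)^{1-p},$$

and the same bound holds for $k^p$. Hence $\int(K_h*k)^p\to\int k^p=E\Pi^2<\infty$. ∎

**Lemma 3.** *For admissible $t_n$, we have $E\zeta_1=o(1+v_n)$, $EJ=\theta+o(1+v_n)$ and*

$$\sqrt n(T_n'-EJ)=\frac1{\sqrt n}\sum_i\big\{\psi(Y_i)+\kappa(\zeta_i-E\zeta_i)\big\}+o_P(1+v_n).$$

**Proof.** The first claim follows from $\zeta_1\to0$ a.s. and $E\zeta_1\le\delta+v_nP(\zeta_1>\delta)^{1/2}$. The second follows from Lemma 2, because $EJ=E[\Pi_n1(\xi>0)]$, $E\Pi=\theta$ and $ER_n=\kappa E\zeta_1$.

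Let $J_{-1}$ be $J$ with the first summand of $u$ deleted, and let $E_Z$ denote integration over $Z$. Then $n(J-J_{-1})=E_Z[Q_n1(\xi>0)]$ and $E_ZR_n=\kappa\zeta_1$. Lemma 2 gives

$$\|n(J-J_{-1})-\alpha\Pi-\kappa\zeta_1\|=o(1+v_n). \tag{A.5}$$

By the Efron–Stein inequality,

$$n\operatorname{Var}\Big(J-\frac1n\sum_i\big\{\alpha W_if(Y_i)^{\alpha-1}+\kappa\zeta_i\big\}\Big)=o(1+v_n^2).$$

In particular, $J=\theta+o_P(1+v_n)$. By the Cauchy–Schwarz inequality, $E[W;W>t_n]=o(n^{-1/2})$. Hence $\bar V^{-\alpha}=1-\alpha(\bar W-1)+o_P(n^{-1/2})$. Substitute these expansions into $T_n'-EJ=(J-EJ)+J(\bar V^{-\alpha}-1)$. ∎

**Proof of Theorem 4.2.** Fix $0<\varepsilon<1/4$, and choose $M$ so that the upper limit in (4.2) is below $\varepsilon$. Put $t_n=\min\{\sqrt n,(Mr_n)^{1/\alpha}b_n\}$. Since $b_n\to\infty$, this sequence is admissible, with $nP(W>t_n)\le\varepsilon+o(1)$ and $v_n=O(r_n)$.

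By Lemma 3, for every $\delta>0$ the variable

$$r_n^{-1}\Big\{\sqrt nT_n-n^{-1/2}\sum_i\psi(Y_i)-\kappa\sum_i(W_i/b_n)^\alpha\Big\}$$

is within $\delta$ of a constant with probability at least $1-\varepsilon-o(1)$. It is then within $2\delta$ of its median with at least that probability. The median does not depend on $\varepsilon$ or $\delta$, which proves the theorem. ∎

The next lemma compares a sample with no large weight and a sample with one.

**Lemma 4.** *Suppose $EW^2<\infty$ and, along a subsequence, $nP(W>t_n)\to\varepsilon\in(0,\infty)$ and $\sqrt n(T_n-c_n)$ is tight. Let sample 0 consist of $n$ independent draws of $Y$ given $W\le t_n$. Form sample 1 by replacing its first member with an independent draw $Y^*$ of $Y$ given $W>t_n$, and put $W^*=\mu/Y^*$. Let $T^{(j)}$ and $J^{(j)}$ be the values of $T_n$ and $\int_0^\infty(K_h*\nu_n)^\alpha$ for sample $j$. Then $W^*=o_P(\sqrt n)$ and*

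$$\sqrt n\big(J^{(1)}-J^{(0)}\big)=O_P(1)+O_P\big(n^{-1/2}W^*T^{(0)}\big).$$

**Proof.** Up to ordering, sample $j$ is the original sample conditioned on exactly $j$ weights exceeding $t_n$. The probabilities of these events tend to $e^{-\varepsilon}$ and $\varepsilon e^{-\varepsilon}$. Tightness and convergence in probability survive such conditioning. Thus $\sqrt n(T^{(1)}-T^{(0)})=O_P(1)$, $W^*=o_P(\sqrt n)$, and both mean weights tend to 1. The mean weights differ by at most $W^*/n$, and $J^{(j)}=(\bar W^{(j)})^\alpha T^{(j)}$. ∎

**Proof of Theorem 4.3.**

*Sufficiency.* Take $t_n=\sqrt n$ if $\alpha<1$. Take $t_n=\min(b_n,\sqrt n)$ if $\alpha>1$ and (c) holds. In both cases $nP(W>t_n)\to0$ and $v_n\to0$. Lemma 3 gives (b) with $c_n=EJ$, and (b) implies (a).

With these choices, Lemma 2 also gives

$$E\,\frac1n\sum_i\int K_h(x-Y_i)\big(V_iu(x)^{\alpha-1}-W_if(Y_i)^{\alpha-1}\big)^2dx=\|\Pi_n-\Pi\|^2\to0,$$

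where $V_iu^{\alpha-1}$ is zero if $V_i=0$. With probability tending to one, all $V_i=W_i$ and $f_n=u/\bar W$. Since $\bar W\to1$ and $T_n\to\theta$ in probability, the law of large numbers gives $\hat\sigma_n^2\to\sigma^2$.

*Necessity.* Let $\alpha>1$. Suppose (a) holds but $\Lambda_n$ is bounded away from zero along a subsequence. We work along that subsequence. By Remark 1, $nh^2\to0$, so $b_n=o(\sqrt n)$.

*Step 1: $\lim_{M\to\infty}\limsup_nnP(W>Mb_n)=0$.* Suppose not. Since $W$ has a continuous law, a further subsequence has admissible $t_n$ with $t_n/b_n\to\infty$ and $nP(W>t_n)=\varepsilon\in(0,1)$. Use the samples of Lemma 4, and put

$$\Delta=(W^*/b_n)^\alpha=n^{-1/2}W^*\big(W^*/(nh)\big)^{\alpha-1}.$$

By dominated convergence,

$$v_n^2=\Big(\frac{t_n}{nh}\Big)^{2\alpha-2}E\big[W^2(W/t_n)^{2\alpha-2};W\le t_n\big]=o\Big(\Big(\frac{t_n}{nh}\Big)^{2\alpha-2}\Big).$$

Hence $n^{-1/2}W^*(1+v_n)=o_P(1+\Delta)$. Lemma 3 gives $T^{(0)}=O_P(1+v_n)$, so Lemma 4 yields

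$$\sqrt n\big(J^{(1)}-J^{(0)}\big)=O_P(1)+o_P(\Delta).$$

On the other hand, by (A.5), deleting the first member of sample 0 lowers the integral by $O_P((1+v_n)/n)$. By superadditivity, inserting $Y^*$ raises it by at least $\kappa\Delta/(2\sqrt n)$. Thus $\sqrt n(J^{(1)}-J^{(0)})\ge\kappa\Delta/2-o_P(1+\Delta)$. It follows that $\Delta=O_P(1)$, which contradicts $\Delta\ge(t_n/b_n)^\alpha\to\infty$.

*Step 2: $v_n$ is bounded for $t_n=Mb_n$, for every $M$.* By monotonicity and Step 1, we may assume $\limsup nP(W>Mb_n)<1/4$. Suppose $v_n\to\infty$ along a subsequence. We have $\zeta_i/\sqrt n\le M^\alpha$ and $\operatorname{Var}\zeta_1\sim v_n^2$. Lindeberg's theorem and Lemma 3 give $\sqrt n(T_n'-EJ)/v_n\Rightarrow N(0,\kappa^2)$. But $T_n'=T_n$ with probability at least $3/4$, and $\sqrt n(T_n-c_n)/v_n\to0$ in probability. These statements are incompatible, because the normal law has no atoms.

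*Step 3.* Steps 1 and 2 give (4.2) with $r_n=1$. By Theorem 4.2, the row sums of the infinitesimal array $n^{-1/2}\psi(Y_i)+\kappa(W_i/b_n)^\alpha$ converge, after centring, to $N(0,\sigma^2)$. For such an array, a normal or degenerate limit forces the sum of the probabilities of exceeding any fixed level in absolute value to vanish (Gnedenko and Kolmogorov, 1954, §§25–27). Since $E\psi(Y)^2<\infty$, we obtain $nP(W>\delta b_n)\to0$ for every $\delta>0$.

Take $t_n=b_n$, and pass to a subsequence with $v_n\to v<\infty$. The variables $\psi(Y_i)+\kappa\zeta_i$ satisfy Lindeberg's condition, because

$$E[\zeta_1^2;\zeta_1>\delta\sqrt n]\le nP(W>\delta^{1/\alpha}b_n)\to0.$$

Also, $\zeta_1$ tends to zero a.s. and is bounded in $L^2$, so $E\zeta_1\to0$ and $E[\psi(Y_1)\zeta_1]\to0$. Lemma 3 gives $\sqrt n(T_n-EJ)\Rightarrow N(0,\sigma^2+\kappa^2v^2)$. Comparison with (a) forces $v=0$. Hence $\Lambda_n=v_n^2+nP(W>b_n)\to0$, a contradiction.

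*Sharpness for $\alpha<1$.* Put $p=2\alpha-1$ and choose $s$ with $\max(r,1)<s<1/p$. Let $h_n=n^{-\delta}$, where $0<\delta<1$ and $(1-\alpha)\delta<(1-sp)/(2+2s)$. Define

$$f=c\,1_{[1,2]}+\sum_ky_k^{s-1}1_{[y_k,2y_k]},\qquad n_k=\lceil y_k^{-1-s}\rceil.$$

Here $c>0$ normalizes $f$, and $y_k$ decreases so fast that $y_k+h_{n_k}=o(y_{k-1})$. Then $EX^{-r}$, $EW^2$ and $\sigma^2$ are finite. Along $n=n_k$, with $t_n=\mu/(2y_k)$, we have $nP(W>t_n)\to3/(2\mu)$.

Suppose $\sqrt n(T_n-c_n)$ were tight. By Theorem 4.1(iii), $T^{(0)}=O_P(1)$, so Lemma 4 gives $\sqrt n(J^{(1)}-J^{(0)})=O_P(1)$.

Since $a^\alpha-(a-b)^\alpha\le a^{\alpha-1}b$ for $0\le b\le a$, the $n$ single deletions from sample 0 lower the integral by at most $J^{(0)}$ in total. By exchangeability, the first deletion lowers it by $O_P(1/n)$. For large $k$, the kernel at $Y^*$ overlaps no other kernel. Therefore, for some $c'>0$,

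$$\sqrt n\big(J^{(1)}-J^{(0)}\big)\ge\frac\kappa2\sqrt n\,(t_n/n)^\alpha h^{1-\alpha}-o_P(1)\ge c'n^{(1-sp)/(2+2s)-(1-\alpha)\delta}-o_P(1).$$

The right side tends to infinity, a contradiction. ∎

**Proof of Theorem 4.4.** In part (i), each side of the equivalence implies (c), by Theorem 4.3 and Remark 1. In both parts we may therefore use $t_n$ from the sufficiency proof above. Then (4.3) is equivalent to $\sqrt n(EJ-\theta)\to0$.

Put $m=Eu\le f_h$ and $D(a,b)=a^\alpha-b^\alpha-\alpha b^{\alpha-1}(a-b)$. Write

$$EJ-\theta=\Gamma_n-\int_0^\infty(f_h^\alpha-m^\alpha)-\beta(h), \tag{A.6}$$

where $\Gamma_n=\int_0^\infty(Eu^\alpha-m^\alpha)$ and $\beta(h)=\theta-\int_0^\infty f_h^\alpha$. Where $m>0$, we have $Eu^\alpha-m^\alpha=ED(u,m)$.

*Part (i).* By convexity, the Cauchy–Schwarz inequality and (A.3), the middle integral in (A.6) is at most

$$\alpha E\big[W_1f_h(\xi)^{\alpha-1};W_1>t_n\big]\le CP(W>t_n)^{1/2}=o(n^{-1/2}).$$

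We prove three further estimates.

*First, $\beta(h)\asymp w(h)^2$.* By homogeneity, $D(a,b)\asymp(a^{\alpha/2}-b^{\alpha/2})^2$ for $a,b\ge0$. For a random variable $U\ge0$, this gives

$$EU^\alpha-(EU)^\alpha=\min_bED(U,b)\asymp\operatorname{Var}U^{\alpha/2}.$$

Take $U=f(x-hZ)$ and integrate in $x$. Plancherel's identity and $1-|\hat K(z)|^2\asymp\min(z^2,1)$ give

$$\int_{\mathbb R}(K_h*f^\alpha-f_h^\alpha)\asymp\|\varphi\|_2^2-\|K_h*\varphi\|_2^2\asymp\int|\hat\varphi(z)|^2\min(h^2z^2,1)\,dz\asymp w(h)^2.$$

For the last relation, bound $|e^{iyz}-1|^2$ above by $4\min(h^2z^2,1)$ for $|y|\le h$, and average it over $0<y<h$ for the lower bound. The remaining part of $\beta(h)$ is $\int_{-h}^0f_h^\alpha\le\int_0^h\varphi^2\le w(h)^2$.

*Second, $\liminf nh\,\Gamma_n>0$.* At almost every $x$ with $f(x)>0$, we have $m(x)\to f(x)$, and Lindeberg's theorem gives

$$\sqrt{nh}\,\big(u(x)-m(x)\big)\Rightarrow N\Big(0,\frac{\mu f(x)}x\int K^2\Big).$$

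Hence $nhD(u(x),m(x))$ converges in law to a positive multiple of $\chi_1^2$. Since $D\ge0$, Fatou's lemma, applied twice, proves the claim.

*Third, $nh^2\to\infty$ implies $\sqrt n\,\Gamma_n\to0$.* For large $n$, the summands of $u(x)$ are at most 1. Let $s^2(x)$ be the sum of their second moments. Then

$$s^2\le m,\qquad s^2(x)\le\frac C{nh}E[W^2K_h(x-Y)].$$

If $\alpha\ge2$, then $D(a,b)\le C\{b^{\alpha-2}(a-b)^2+|a-b|^\alpha\}$. Rosenthal's inequality gives $ED(u,m)\le C(1+f_h^{\alpha-2})s^2$. By (A.3),

$$\Gamma_n\le\frac C{nh}E\big[W_1^2(1+f_h(\xi)^{\alpha-2})\big]=O\Big(\frac1{nh}\Big).$$

If $\alpha<2$, then $D(a,b)\le C\min\{b^{\alpha-2}(a-b)^2,|a-b|^\alpha\}$. Use $s^2\le C/(nh^2)$ for $x<2h$, and $s^2\le Cm/(nhx)$ for $x\ge2h$. This gives

$$\Gamma_n\le Ch(nh^2)^{-\alpha/2}+\frac C{nh}\int_{2h}^\infty\frac{f_h^{\alpha-1}}x\,dx.$$

With $\chi(x)=1+x^{-1-\eta}$, Hölder's inequality bounds the last integral by

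$$\Big(\int_{2h}^\infty f_h\chi\Big)^{\alpha-1}\Big(\int_0^\infty(x\chi^{\alpha-1})^{-1/(2-\alpha)}dx\Big)^{2-\alpha}=O(1).$$

In both cases $\sqrt n\,\Gamma_n\to0$.

The first and third estimates prove sufficiency. Conversely, (4.3) gives $\sqrt n(\Gamma_n-\beta(h))\to0$. If $nh^2$ were bounded along a subsequence, then $\sqrt n\beta(h)=o(\sqrt n\,h)\to0$ there, while $\sqrt n\,\Gamma_n$ would stay away from zero. Hence $nh^2\to\infty$, and then $\sqrt n\,w(h)^2\to0$. If $\varphi\in H^1(\mathbb R)$, then $w(h)\sim h\|\varphi'\|_2$ with $\|\varphi'\|_2>0$, which gives the last assertion.

*Part (ii).* For $x\ge0$ we have $f(x)^\alpha=\varphi(x)^2\le x\|\varphi'\|_2^2$. Put $y_n=2h+\mu/\sqrt n$. The integrals of $Eu^\alpha$, $m^\alpha$ and $f_h^\alpha$ over $(-\infty,y_n]$ are therefore $O(h^2+1/n)$.

For $x>y_n$ we have $m=f_h$. Since $|D(a,b)|\le Cb^{\alpha-2}(a-b)^2$,

$$0\le m^\alpha-Eu^\alpha\le C\min\{m^\alpha,m^{\alpha-1}/(nhx)\}\le C(nhx)^{-\alpha}.$$

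The support is bounded, so this contributes $O((nh)^{-\alpha})$.

Let $\Omega(x)$ be the oscillation of $\varphi$ on $[x-h,x+h]$. Then $0\le f_h^\alpha-K_h*f^\alpha\le C\Omega^2$. This follows from the bound on $D$ if $\sup\varphi\le2\inf\varphi$ on that interval, and from $f_h^\alpha\le\sup\varphi^2\le4\Omega^2$ otherwise. Finally, $\int\Omega^2\le4h^2\|\varphi'\|_2^2$. Hence $EJ-\theta=O(h^2+n^{-1}+(nh)^{-\alpha})=o(n^{-1/2})$. ∎

**Proof of Theorem 4.5.** We have $nP((W/s_n)^\alpha>x)\to x^{-\rho/\alpha}$, where $\rho/\alpha<2$. By Karamata's theorem, (4.2) holds with $r_n=1+d_n$. By the classical stable limit theorem, $\sum_i(W_i/s_n)^\alpha$ converges to $S$ after centring.

Every joint subsequential limit of $n^{-1/2}\sum_i\psi(Y_i)$ and this centred sum is infinitely divisible. Its first marginal has no jump part and its second has no Gaussian part, so the two components are independent. Theorem 4.2 now gives both limits. ∎

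**Proof of Theorem 4.7.** Take $t_n=\sqrt n$. Restrict the expectations in the proof of Lemma 2 to $\{Y_1>t/2\}$. This replaces $v_n^2$ by $E[\zeta_1^2;Y_1>t/2]$, which tends to zero. For small $h$, $\xi>t$ implies $Y_1>t/2$. Hence, in $L^2(P)$,

$$\Pi_n1(\xi>t)\to\Pi1(Y_1>t),\qquad Q_n1(\xi>t)\to\alpha\Pi1(Y_1>t).$$

Put $J_t=\int_t^\infty u^\alpha$. As in Lemma 3, $EJ_t\to\theta_t$ and

$$J_t-EJ_t=\frac\alpha n\sum_i\big\{W_if(Y_i)^{\alpha-1}1(Y_i>t)-\theta_t\big\}+o_P(n^{-1/2}).$$

With probability tending to one, $T_n(t)=J_t/\nu_n([t,\infty))^\alpha$. The delta method gives the stated limit with $c_n(t)=EJ_t/\bar F(t)^\alpha$.

For the last assertion, write

$$EJ_t-\theta_t=\int_t^\infty\big\{(Eu^\alpha-m^\alpha)-(f_h^\alpha-m^\alpha)-(K_h*f^\alpha-f_h^\alpha)\big\}+\int K(z)(\theta_{t-hz}-\theta_t)\,dz.$$

The three terms in parentheses in the first integral are non-negative, and their integrals are $o(n^{-1/2})$ by the proof of Theorem 4.4(i). The last integral is $O(h^2)$, because $K$ is symmetric and $f^\alpha$ is Lipschitz near $t$. ∎
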